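# The curvature of inverse regression: false discovery control for right-censored data without a model for the features or the outcome

Claude

*Autonomous unpublished manuscript*

## Abstract

Gene lists for cancer prognosis are often obtained by screening followed by a knockoff filter. The resulting false discovery rate (FDR) guarantee requires the joint distribution of the genes, and it is conditional on the screening step having missed nothing. We show that one number can replace both requirements: an upper bound $L$ on the Hessian of the negative log-density of the features. The squared weight that a risk score places on null features is then at most $L$ divided by the curvature of the inverse regression of the score on the censored outcome. This yields a two-stage procedure that controls the false discovery proportion at level $\alpha$ in finite samples and in every dimension, with no survival model, sparsity or screening assumption.

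We also determine when this control is compatible with sure screening. In a Cox model with $s$ active features, let $\Delta$ be the sum of the $\lfloor\alpha s\rfloor+1$ smallest nonzero squared coefficients. Given an accurate first-stage score, the procedure succeeds when $\Delta\log n$ exceeds $L$. For $N(0,\sigma^2I)$ features and $s=n^{o(1)}$, the exact threshold over all valid procedures is $L-\sigma^{-2}$. With $s$ effects of size $s^{-1/2}$, the active set is recovered under false discovery control from $O(s\log p)$ patients, although any valid test of a single feature needs exponentially many in $s$.

**Keywords** FDR control; feature screening; inverse regression; minimax lower bound; right-censoring; semi-log-convexity

## 1 Introduction

A sequencing study of cancer prognosis measures tens of thousands of genes on a few hundred patients, many of whom are alive at last contact. It usually produces a list of genes and a risk score, and the score is then checked on fresh patients. A successful check does not show that the listed genes matter, because a null gene can predict well by being correlated with an active one. We ask what can be concluded about the list when the distribution of the genes is unknown and no survival model is trusted.

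A standard design applies feature screening [8] to one part of the sample and a knockoff filter to the rest [2, 17]. Urmi, Ke and Bandyopadhyay [23] brought this design to right-censored data. Their α-KIDS procedure evaluates features by inverse regression [13, 15] on the raw censored outcome, which allows censoring to depend on the survival time. Three matters remain open in their work. The FDR guarantee needs exact knockoffs, which are unavailable for an unknown feature distribution. It is conditional on screening having retained every active feature. The best division of the sample between the two stages is also unknown.

The first difficulty is shared by the wider literature. Fixed-design knockoffs need a linear model [1]. Model-X knockoffs need the feature distribution [5] or a parametric family containing it [12], and their robustness bound accumulates error over the observations [3]. Semi-knockoffs are exact given the true conditional expectations [20]. Some assumption is unavoidable, by the hardness theorem of Shah and Peters [21]. Tests based on smoothness [6, 19] or monotonicity [11] compare observations that are close, or ordered, in the conditioning variables, and such pairs are scarce in high dimension.

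In this paper the only assumption on the features is a one-sided curvature bound on their log-density. We obtain four results.

1. Theorem 1 gives finite-sample control of the false discovery proportion (FDP). To our knowledge, it is the first such guarantee for conditional feature selection that has power in ultrahigh dimension while leaving both the feature law and the outcome law nonparametric and unknown.
2. Theorem 2 establishes sure screening. In the Cox model, the held-out sample depends on the collective strength of the weakest effects, and need not grow with the dimension or the length of the list.
3. Theorem 3 is a lower bound for all procedures. It gives an exact threshold, and it shows that false discovery control can be exponentially cheaper than testing any one feature.
4. Theorem 4 extends the method to nonlinear scores with interactions.

Several ingredients have precedents. The passage from group tests to FDP bounds is due to [9, 10]. That a group can be significant when none of its members is appears in [18] for collinear designs and in [16] for hidden bias. Reverse regression bounds coefficients under measurement error [14], and residual variance bounds confounding in Gaussian models with many treatments [24]. Our class of densities is familiar from the study of diffusions [7]. The lower bound follows [21] in hiding a variable among the features, but uses random coding [22] to keep the density smooth.

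Section 2 presents the method and the theorems. Section 3 gives examples, and Section 4 discusses limitations. All proofs are in the Supplementary Materials.

## 2 Statistical Methods

### 2.1 Assumptions and a Three-Point Inequality

Let $T$ be the survival time, $C$ the censoring time and $X\in\mathbb R^p$ the features. We observe $n$ independent copies of $(X,O)$, where $O=(Y,\delta)$, $Y=\min\{T,C\}$ and $\delta=I\{T\le C\}$. The active set $\mathcal A_T$ is the smallest $A$ with $T\perp\!\!\!\perp X\mid X_A$. It is unique when $X$ has a positive density. We adopt the censoring condition of [23],

$$C\perp\!\!\!\perp X\mid (X_{\mathcal A_T},T), \tag{1}$$

which implies $O\perp\!\!\!\perp X\mid X_{\mathcal A_T}$.

A positive density $f$ is **$L$-semi-log-convex** if $\log f(x)+L\|x\|^2/2$ is convex. For smooth $f$ this means $-\nabla^2\log f\preceq LI$. The class is closed under mixing, by Hölder's inequality. It contains every Gaussian law with covariance at least $L^{-1}I$. Hence it contains the law of any random vector plus independent $N(0,L^{-1}I)$ noise, whatever its subtypes or nonlinear dependence. The $AR(0.5)$ design of [23] belongs to the class with $L=3$, for every $p$.

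Let $\mathcal P_L$ be the set of laws of $(X,T,C)$ that satisfy (1) and have an $L$-semi-log-convex feature density. Write $\mathrm{FDP}(R)=|R\setminus\mathcal A_T|/(|R|\vee1)$. For $\alpha\in[0,1)$ and $\gamma\in(0,1)$, a procedure is **$(\alpha,\gamma)$-valid** if $P(\mathrm{FDP}>\alpha)\le\gamma$ for every $P\in\mathcal P_L$. Its FDR is then at most $\alpha+\gamma$. The case $\alpha=0$ is familywise error control.

**Proposition 1.** *Let $X$ have an $L$-semi-log-convex density, let $O\perp\!\!\!\perp X\mid X_A$, and let $v\in\mathbb R^p$ vanish on $A$. For a Borel set $B$ of pairs $(x,o)$, put $B+v=\{(x+v,o):(x,o)\in B\}$. Then*

$$P(B)^2\le e^{L\|v\|^2}\,P(B-v)\,P(B+v). \tag{2}$$

### 2.2 A Curvature Measure

Consider a score $Z=w^TX$. Write $w_D$ for $w$ with its coordinates outside $D$ set to zero. If $D$ contains only null features, the shift $v=hw_D/\|w_D\|^2$ is allowed in (2), and it moves $Z$ by $h$. Thus (2) is a finite-difference form of

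$$-\frac{\partial^2}{\partial z^2}\log p(z\mid O=o)\le\frac{L}{\|w_D\|^2}.$$

Null features blur the inverse regression. A sharp bend anywhere in it therefore limits their total weight.

We now construct a lower confidence bound for this curvature. Let $P_m$ be the empirical law of $m$ observations. For a second vector $u$, a *cell* is a set

$$B=\{(x,o):w^Tx\in I,\ u^Tx\in I',\ o\in J\},$$

where $I,I'$ are intervals and $J$ is the product of an interval and a subset of $\{0,1\}$. Let $B_h$ be the cell with both $I$ and $I'$ translated by $h$. Put

$$\rho(\gamma)=2\sqrt{\frac{\log\{32(2m+1)^6/\gamma\}}{m}},\qquad \underline P=\big(\sqrt{P_m}-\rho(\gamma)\big)_+^2,\qquad \overline P=\big(\sqrt{P_m}+\rho(\gamma)\big)^2,$$

and define

$$\widehat K(u,\gamma)=\sup_{B,\ h>0}\ \frac1{h^2}\log\frac{\underline P(B)^2}{\overline P(B_{-h})\,\overline P(B_h)}. \tag{3}$$

When $u=w$, this statistic uses only the scores and the outcomes. The counts in (3) are then constant on the faces of an arrangement of $O(m)$ hyperplanes in five parameters, so it can be computed in time polynomial in $m$.

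### 2.3 The Selection Procedure

Split the sample into parts of sizes $n_1$ and $m=n-n_1$.

1. Apply any algorithm to the first part to obtain weights $w$, with $d$ nonzero entries. Let $R_r$ index the $r$ largest values of $|w_j|$, for $0\le r\le d$.
2. Use the second part to examine nonempty sets $D\subseteq R_d$. The *basic* procedure declares $D$ **refuted** if
$$\|w_D\|^2\,\widehat K(w,\gamma/2)>L.$$
The *refined* procedure also declares $D$ refuted if $\|w_D\|^2\,\widehat K\big(w_D,\gamma(3d)^{-|D|}\big)>L$.
3. For $R\subseteq R_d$, let $\overline V(R)$ be the largest size of a subset of $R$ that contains no refuted set. Report $\widehat{\mathcal A}=R_r$ for the largest $r$ with $\overline V(R_r)\le\alpha r$.

For the basic procedure, step 3 requires only partial sums of the sorted $w_j^2$. The refined procedure enumerates subsets, and its role is to attain the exact threshold.

**Theorem 1 (False Discovery Control).** *For every $n_1,m,p$, every first-stage algorithm and every $P\in\mathcal P_L$, both procedures satisfy*

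$$P\big(|R\setminus\mathcal A_T|\le\overline V(R)\ \text{ for all }R\subseteq R_d\big)\ge1-\gamma .$$

*In particular, both are $(\alpha,\gamma)$-valid.*

The guarantee holds even if screening misses active features, or if some coordinates of $X$ are never measured. If (1) fails, it holds for the active set of the observable outcome $O$.

### 2.4 Sure Screening

To study power, consider the transformation model

$$\log\Lambda(T)=-\beta^TX+\epsilon. \tag{4}$$

Here $\Lambda$ is an increasing bijection of $(0,\infty)$, and $\epsilon$ is independent of $X$ with density $e^{-\psi}$, $\psi\in C^2$. The Cox model has $\psi(x)=e^x-x$. Let $s=|\mathcal A_T|$ be the number of nonzero coefficients, and put

$$k=\lfloor\alpha s\rfloor+1,\qquad \Delta=\min\{\|\beta_D\|^2:D\subseteq\mathcal A_T,\ |D|=k\}.$$

Set $\kappa_n=\log n$ in the Cox model, and $\kappa_n=\sup\psi''$ when this supremum is finite.

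In the limits below, $L,\Lambda,\psi$ and the constants $\sigma,t,\pi$ are fixed. Everything else may vary with $n$, subject to $m\to\infty$ and $\gamma\ge1/m$. The following conditions are used only for power.

- **(C1)** The law belongs to $\mathcal P_L$ and follows (4), with $\|\beta\|$ bounded away from $0$ and $\infty$.
- **(C2)** $E\exp(a^TX)\le\exp(\sigma^2\|a\|^2/2)$ for all $a\in\mathbb R^p$.
- **(C3)** $P(C>t\mid T,X)\ge\pi$ for some $t,\pi>0$.
- **(C4)** With probability tending to one, $s\le d\le n$ and $R_s=\mathcal A_T$. Moreover, $\inf_{\nu>0}\|\nu w-\beta\|^2=o_P(\Delta)$.

Condition (C2) permits dependent, non-Gaussian features. Condition (C3) permits heavy and dependent censoring. Condition (C4) asks the first stage to rank the features correctly and to estimate the direction of $\beta$.

**Theorem 2 (Sure Screening).** *Under (C1)–(C4), $P(\mathcal A_T\subseteq\widehat{\mathcal A})\to1$ in each of the following cases.*

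*(a) The model is Cox, $\liminf\Delta\log m>L$, and the basic procedure is used.*

*(b) The model is Cox, $\liminf\Delta\log m>L-\sigma^{-2}$, $k\log n=m^{o(1)}$, and the refined procedure is used.*

*(c) $\sup\psi''<\infty$, $X\sim N(0,\sigma^2I)$, and $C$ is independent of $(T,X)$ with a fixed law. Moreover, $\liminf\kappa_m\Delta>L-\sigma^{-2}$, $k\log n=m^{o(1)}$, and the refined procedure is used.*

The logarithm has a simple source. Among patients alive at time $t$, the Cox model multiplies the density of the true score by $\exp\{-\Lambda(t)e^z\}$. Where the curvature of this factor equals $\lambda$, its size is $e^{-\lambda}$. A sample of size $m$ therefore reveals curvature up to about $\log m$.

### 2.5 Limits on All Procedures

The next result applies to every method, whether or not it splits the sample.

**Theorem 3 (Lower Bound).** *Let $P$ follow (4), with $C\perp\!\!\!\perp X\mid T$ and any $L_0$-semi-log-convex feature density, where $L_0<L$. There is a constant $c_0$, depending only on $L/L_0$, such that the following holds whenever $n\ge8$ and $q=\lceil c_0\log n\rceil\le p-s$.*

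*For a nonempty $D\subseteq\mathcal A_T$, let $K=(L-L_0)/\|\beta_D\|^2$. Suppose that the model is Cox or that $\psi''\le K$, and put*

$$\tau_D=\begin{cases}2/n+ne^{-K}&\text{in the Cox model},\\ 2/n&\text{if }\psi''\le K.\end{cases}$$

*(a) For every set $S$ of $q$ null features, the law of the sample is within total variation $\tau_D$ of a mixture of laws $Q^n$, where each $Q\in\mathcal P_L$ has its active set inside $(\mathcal A_T\setminus D)\cup S$. Hence a test of "all features in $D$ are null" with level $\gamma$ on $\mathcal P_L$ has power at most $\gamma+\tau_D$.*

*(b) If $|D|>\alpha s$, every $(\alpha,\gamma)$-valid procedure satisfies*

$$P(\mathcal A_T\subseteq\widehat{\mathcal A})\le2\gamma+\tau_D+\frac{\alpha sq}{(1-\alpha)(p-s)}.$$

*(c) Every procedure with FDR at most $\alpha$ on $\mathcal P_L$ satisfies*

$$\frac{|D|}{s}\,P(\mathcal A_T\subseteq\widehat{\mathcal A})\le\alpha+\tau_D+\frac q{p-s}.$$

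The laws $Q$ have at most $s+O(\log n)$ active features. Assuming sparsity at that level would therefore not remove the obstruction.

**Corollary 1 (Sharp Threshold).** *Assume (C1), in the Cox model or with $\sup\psi''<\infty$. Let $X\sim N(0,\sigma^2I)$ with $\sigma^{-2}<L$. Let $C$ be independent of $(T,X)$, with a fixed law and $P(C>t)>0$. Let $\alpha\le1/2$, fix $\gamma<1/2$, and suppose that*

$$s=n^{o(1)},\qquad s\log n=o(p),\qquad s\log p\log n=o(n),\qquad \frac{n}{\log p}\min_{j\in\mathcal A_T}\beta_j^2\to\infty .$$

*If $\liminf\kappa_n\Delta>L-\sigma^{-2}$, some $(\alpha,\gamma)$-valid procedure has $P(\mathcal A_T\subseteq\widehat{\mathcal A})\to1$. If $\limsup\kappa_n\Delta<L-\sigma^{-2}$, every such procedure has $\limsup P(\mathcal A_T\subseteq\widehat{\mathcal A})\le2\gamma$.*

The threshold is the gap between the assumed and the true curvature of the features. It does not depend on the censoring rate. Since $\sigma$ may be large, the constant $L$ in Theorem 2(a) is the best one that holds for all feature laws.

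### 2.6 Nonlinear Risk Scores

Suppose the first stage returns a nonempty list $R$ and a $C^2$ score $g$. Suppose also that $\|\nabla^2g\|_{\rm op}\le\chi$ and $\|\nabla^2g\|_F\le\phi$ on $\mathbb R^p$, for known constants $\chi,\phi$. Let $\Gamma(x)$ be the sum of the $\lfloor\alpha|R|\rfloor+1$ smallest values of $(\partial_jg(x))^2$, $j\in R$.

Report $R$ if, for some interval $I$, some $J$ as above and some $b,h>0$ with $h\chi\le b/2$,

$$\frac{\underline P(g\in I,\ \Gamma\ge b,\ O\in J)^2}{\overline P(g\in I^+-h,\ O\in J)\ \overline P(g\in I^++h,\ O\in J)}>\exp\Big\{h^2\Big(\frac Lb+\frac{2\phi^2}{b^2}\Big)\Big\}. \tag{5}$$

Here $I^+$ is $I$ enlarged by $\chi h^2/(2b)$ at each end. Otherwise report nothing.

**Theorem 4 (Nonlinear Scores).** *This procedure is $(\alpha,\gamma)$-valid. Suppose further that:*

- *$P(T>t\mid X)=\exp\{-\Lambda(t)e^{g_0(X)}\}$, and (C3) holds;*
- *$g_0(X)$ converges in law to a nondegenerate normal variable;*
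- *for a fresh $X$, $g(X)-g_0(X)\to0$ in probability, and $P(\Gamma(X)\ge b)\to1$ for some fixed $b>0$;*
- *$\chi\to0$ and $\phi$ is bounded.*

*Then $R$ is reported with probability tending to one, however slowly $m\to\infty$.*

## 3 Examples

**Example 1.** Let $X\sim N(0,I_p)$, $p\to\infty$ and $L>1$. Take a Cox model with $s$ coefficients equal to $\pm s^{-1/2}$, and censoring as in Corollary 1. The proof of that corollary gives marginal statistics $b_j$ and a constant $\theta>0$ such that

$$\max_j|b_j-\theta\beta_j|<\frac{\theta}{4\sqrt s}$$

with probability tending to one, once $n_1$ is a large multiple of $s\log p$. On this event the weights $w_j=\operatorname{sign}(b_j)\,I\{|b_j|>\max_i|b_i|/2\}$ equal $\sqrt s\,\beta_j$.

Fix $\alpha>0$ and $\gamma$. Since $\Delta>\alpha$, Theorem 2(a) gives $P(\widehat{\mathcal A}=\mathcal A_T)\to1$ whenever $m\to\infty$. The law of $(\beta^TX,O)$ does not depend on $s$ or $p$. A prescribed second-stage power is therefore reached with a number of held-out patients that depends on neither.

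By contrast, Theorem 3(a) bounds the power of any valid test of one active feature by

$$\gamma+2/n+ne^{-(L-1)s}.$$

Thus the list is certified from $O(s\log p)$ patients, while certifying any one member takes exponentially many in $s$. When $\log n=o(s)$, the Benjamini–Hochberg rule applied to any valid $p$-values finds an expected fraction at most $\alpha+o(1)$ of the active features.

Now let the level shrink. Suppose $s/\log n\to\infty$, $p\ge s+\log^3n$, and $n$ is at least a large multiple of $s\log p$. The smallest FDR level compatible with sure screening then lies between

$$(1-o(1))\frac{L-1}{\log n}\quad\text{and}\quad(1+o(1))\frac L{\log n}.$$

For the lower value, use Theorem 3(c) with $|D|=\lfloor(1-\eta)(L-1)s/\log n\rfloor$ and let $\eta\downarrow0$. For the upper value, use Theorem 2(a) with $m=\lfloor n/2\rfloor$ and $\gamma=1/m$.

**Example 2.** In Corollary 1, a log-normal accelerated failure time model with error variance $\sigma_\epsilon^2$ has $\kappa_n=\sigma_\epsilon^{-2}$. The proportional odds model has $\kappa_n=1/2$. Both models have a floor on $\Delta$ that does not fall as the sample grows. The Cox model has no such floor.

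**Example 3.** Let $X\sim N(0,I_p)$, let $s\to\infty$ through even values, and fix $\alpha>0$. Consider

$$g_0(x)=s^{-1/2}\sum_{j\le s}(x_j^2-1)\qquad\text{or}\qquad g_0(x)=s^{-1/2}\sum_{j\le s/2}x_{2j-1}x_{2j}.$$

No feature is linearly correlated with either risk. For $g=g_0$ and $R=\mathcal A_T$, we may take $\chi=2/\sqrt s$ and $\phi=2$. The central limit theorem gives a normal limit for $g_0(X)$. By the law of large numbers for trimmed sums, $\Gamma(X)$ converges to a positive constant. Theorem 4 therefore applies under (C3).

## 4 Discussion

A bound on the curvature of the feature density is enough to turn the validation of a risk score into a guarantee about the genes it uses. The guarantee concerns the list as a whole. Theorem 3 shows that, when effects are small, it cannot be assembled from tests of single genes. In Example 1 nearly all patients can be given to the first stage, which answers the splitting question in that setting.

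There are real limitations. The features must be continuous. The constant $L$ must be supplied, or treated as a sensitivity parameter. In Example 1 the held-out sample grows exponentially in $1/\alpha$. Theorem 3 shows that this is unavoidable on $\mathcal P_L$, so cohorts of a few hundred patients will support only modest claims unless effects are strong. The constants in $\rho(\gamma)$ are conservative, and we report no numerical study.

The threshold is exact for isotropic Gaussian features with $s=n^{o(1)}$. For other Cox designs covered by both Theorems 2 and 3, we locate it only between $L-L_0$ and $L$. Closing this gap and treating discrete features remain open.

## Supplementary Materials

## 5 Theorems and Proofs

Throughout, $\mu$ is the law of $X$. Midpoint convexity shows that every $L$-semi-log-convex density satisfies

$$f(x)\le e^{L\|v\|^2/2}\sqrt{f(x-v)f(x+v)}\qquad\text{for all }x,v. \tag{6}$$

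### 5.1 Proof of Proposition 1

Let $\Pi(x_A,\cdot)$ be the conditional law of $O$, and let $B_x$ be the section of $B$ at $x$. Since $v$ vanishes on $A$, a change of variables gives

$$P(B\pm v)=\int f(x\pm v)\,\Pi(x_A,B_x)\,dx .$$

Multiply (6) by $\Pi(x_A,B_x)$, integrate, and apply the Cauchy–Schwarz inequality. ∎

Taking $O$ constant shows that $\mu$ itself satisfies (2) for every $v$.

### 5.2 Lemmas and Proofs

**Lemma 1** (Relative deviations, [4, Theorem 5.1]). *Suppose a class of sets has at most $N$ distinct traces on any $2m$ points. With probability at least $1-\gamma$, every $B$ in the class satisfies*

$$|P_m(B)-P(B)|\le2\sqrt{\max\{P_m(B),P(B)\}\,\log(8N/\gamma)/m}.$$

Sets defined by interval constraints on three fixed real statistics and a constraint on $\delta$ have $N\le4(2m+1)^6$. Dividing by $\sqrt{P_m(B)}+\sqrt{P(B)}$, we find that with probability at least $1-\gamma$ all such sets satisfy

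$$\big|\sqrt{P_m(B)}-\sqrt{P(B)}\big|\le\rho(\gamma),\qquad\text{and hence}\qquad\underline P(B)\le P(B)\le\overline P(B). \tag{7}$$

**Lemma 2** (Slabs). *Let $X$ have an $L$-semi-log-convex density and satisfy (C2). Then $\sigma^{-2}\le L$. If $\|w\|$ lies in a fixed compact subset of $(0,\infty)$ and $\eta>0$ is fixed, there is a constant $c$ such that*

$$\mu(|w^Tx-z|\le\eta)\ge e^{-c(1+z^2)}\qquad\text{for all }z.$$

*Proof.* Let $G=\{|x_1|\le1\}$, and shift the first coordinate by $y>1$. By (2) and (C2),
$$0<\mu(G)^2\le\exp\{Ly^2-(y-1)^2/\sigma^2\}.$$
Letting $y\to\infty$ proves the first claim.

By Chebyshev's inequality, some slab $G_0=\{|w^Tx-z_0|\le\eta\}$ has $|z_0|$ bounded and $\mu(G_0)$ bounded away from zero. Apply (2) with $v=(z-z_0)w/\|w\|^2$ and use $\mu(G_0-v)\le1$. This gives $\mu(G_0+v)\ge\mu(G_0)^2e^{-L\|v\|^2}$, as required. ∎

**Lemma 3** (Decoding). *Let $X,X'$ have the same $L_0$-semi-log-convex density. Let $|S|=q$ and $\xi,\xi'\sim N(0,c^{-1}I_q)$, with all four vectors independent. There is $c_1>0$, depending only on $c/L_0$, such that*

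$$P\big(\|X'_S+\xi'-X_S\|\le\|\xi\|\big)\le2e^{-c_1q}.$$

*Proof.* The conditional density $f_S$ of $X'_S$ given the other coordinates is $L_0$-semi-log-convex. Multiply (6) for $f_S$ by $e^{-L_0\|v\|^2/2}$ and integrate over $v$. Cauchy–Schwarz gives $f_S\le(L_0/2\pi)^{q/2}$.

A ball of radius $r\sqrt q$ has volume at most $(2\pi er^2)^{q/2}$. With $r^2=e^{-3}/L_0$ and $F=X'_S-X_S$, it follows that $P(\|F\|^2\le r^2q)\le e^{-q}$.

Given $F$, Markov's inequality shows that for $0<\theta<1$ the event in the lemma has probability at most

$$E\big[e^{\theta c(\|\xi\|^2-\|F+\xi'\|^2)/2}\mid F\big]=(1-\theta^2)^{-q/2}\exp\Big\{-\frac{\theta c\|F\|^2}{2(1+\theta)}\Big\}.$$

When $\|F\|^2>r^2q$, a small $\theta$ depending only on $cr^2$ makes this at most $e^{-c_1q}$, for some $c_1\in(0,1]$. ∎

**Lemma 4** (Truncating the Cox error). *For $K\ge2$, some $K$-semi-log-convex density lies within total variation $e^{-K}$ of the density $e^{x-e^x}$.*

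*Proof.* Let $\tilde\psi$ equal $\psi(x)=e^x-x$ for $x\le\log K$. Beyond that point, let it equal the second-order Taylor polynomial of $\psi$ at $\log K$. Then $\tilde\psi''\le K$ and $\tilde\psi\le\psi$. Moreover,

$$Z:=\int e^{-\tilde\psi}\le1-e^{-K}+Ke^{-K}\int_0^\infty e^{-(K-1)y}\,dy\le1+e^{-K}.$$

The density $e^{-\tilde\psi}/Z$ is at least $e^{-\psi}/Z$. The distance is therefore at most $1-1/Z\le e^{-K}$. ∎

### 5.3 Proof of Theorem 1

Condition on the first stage. The error levels used in step 2 sum to at most

$$\frac\gamma2+\gamma\sum_{j\ge1}d^j(3d)^{-j}=\gamma .$$

With probability at least $1-\gamma$, therefore, (7) holds for all the classes of cells at their respective levels.

On this event, take a nonempty $D\subseteq R_d\setminus\mathcal A_T$ and put $v=hw_D/\|w_D\|^2$. Since $w^Tv=w_D^Tv=h$, we have $B_{\pm h}=B\pm v$ both for $u=w$ and for $u=w_D$. Proposition 1 gives

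$$\underline P(B)^2\le\exp\{Lh^2/\|w_D\|^2\}\,\overline P(B_{-h})\,\overline P(B_h)$$

for all $B$ and $h$. Hence $D$ is not refuted. So $R\setminus\mathcal A_T$ contains no refuted set, and its size is at most $\overline V(R)$. ∎

### 5.4 Proof of Theorem 2

**Reductions.** Rescaling $w$ does not change the procedure. By (C4), we may work on an event of probability tending to one on which $R_s=\mathcal A_T$ and $\|w-\beta\|\le r_n$. Here $r_n>0$ is deterministic and $r_n=o(\sqrt\Delta)$.

It suffices to refute every $D\subseteq\mathcal A_T$ of size $k$, because then $\overline V(R_s)\le k-1\le\alpha s$. Uniformly over these sets,

$$\|w_D\|^2\ge(\sqrt\Delta-r_n)^2=(1-o(1))\Delta .$$

Apply (7) to the class with $u=w$ and, in cases (b) and (c), to the classes with $u=w_D$ and $|D|=k$. In doing so, divide each error level by $m$. With probability at least $1-1/m$, all these cells satisfy

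$$\underline P(B)\ge\big(\sqrt{P(B)}-2\bar\rho\big)_+^2,\qquad\overline P(B)\le\big(\sqrt{P(B)}+2\bar\rho\big)^2,\qquad\bar\rho^{\,2}=m^{-1+o(1)}. \tag{8}$$

The rest of the proof is deterministic on these events.

**Choice of constants in (a) and (b).** Let $\ell=L$ in (a), and $\ell=L-\sigma^{-2}$ in (b). Lemma 2 gives $\ell\ge0$. Choose $a\in(0,1)$ and $M$ with $\ell<M<a\liminf\Delta\log m$, and put

$$\lambda=\min\{a\log m,\ (r_n\sqrt\Delta)^{-1}\}.$$

Then $\lambda\to\infty$ and $\lambda r_n^2\to0$. Eventually $\lambda\|w_D\|^2\ge M$ for every $D$ under consideration.

Fix $h>0$ so small that

$$e^h+\frac{h^2}{2\sigma^2M}<\frac1a. \tag{9}$$

Then fix $\eta\in(0,h/2)$ so small that

$$e^{h-2\eta}+e^{-h-2\eta}-2e^{2\eta}>h^2,\qquad M+(1-\eta/h)^2\sigma^{-2}>L. \tag{10}$$

This is possible because $e^h+e^{-h}-2>h^2$ and $M+\sigma^{-2}>L$. Define $z$ by $\Lambda(t)e^z=\lambda$.

**A bound for one cell.** Let $G=\{x:|w^Tx-z|\le\eta,\ u^Tx\in I'\}$ and $B=\{x\in G,\ y>t\}$. Suppose that

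$$\mu(G)\ge e^{-o(\lambda)},\qquad\mu(G_{\pm h})\le e^{-\zeta},\qquad0\le\zeta\le\frac{h^2\lambda}{2\sigma^2M}. \tag{11}$$

By (C2), the set $\{|(w-\beta)^Tx|>\eta\}$ has probability at most $2\exp\{-\eta^2/(2\sigma^2r_n^2)\}$. This is eventually smaller than $e^{-c\lambda}$ for every fixed $c$. Outside that set, $\beta^Tx$ is within $2\eta$ of $z$ on $G$, and within $2\eta$ of $z\pm h$ on $G_{\pm h}$. The Cox model and (C3) therefore give

$$P(B)\ge\exp\{-\lambda e^{2\eta}-o(\lambda)\},\qquad P(B_{\pm h})\le2\exp\{-\zeta-\lambda e^{\pm h-2\eta}\}.$$

Also $\bar\rho^{\,2}\le\exp\{-(1-o(1))\lambda/a\}$. By (9), this is negligible against each of the three right-hand sides. Combining (8) and (10), we obtain for large $n$

$$\frac1{h^2}\log\frac{\underline P(B)^2}{\overline P(B_{-h})\overline P(B_h)}\ge\lambda+\frac{2\zeta}{h^2}. \tag{12}$$

**Part (a).** Take $u=w$, $I'=\mathbb R$ and $\zeta=0$. Since $z^2=o(\lambda)$, Lemma 2 verifies (11). Thus $\widehat K(w,\gamma/2)\ge\lambda$. Every $D$ is refuted, because $\lambda\|w_D\|^2\ge M>L$.

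**Part (b).** The same cell refutes every $D$ with $\lambda\|w_D\|^2>L$. It remains to treat sets with $M\le\lambda\|w_D\|^2\le L$. Take $u=w_D$ and $I'=[-\eta,\eta]$. By Lemma 2 and (C2), uniformly in $D$,

$$\mu(G)\ge e^{-c(1+z^2)}-2e^{-\eta^2\lambda/(2\sigma^2L)}=e^{-o(\lambda)} .$$

On $G_{\pm h}$ we have $\pm w_D^Tx\ge h-\eta$. So (C2) verifies the rest of (11), with $\zeta=(h-\eta)^2/(2\sigma^2\|w_D\|^2)$. By (12) and (10),

$$\|w_D\|^2\,\widehat K\big(w_D,\gamma(3d)^{-k}\big)\ge M+(1-\eta/h)^2\sigma^{-2}>L .$$

**Part (c).** Suppose that, along a subsequence, some $D$ of size $k$ is not refuted. Pass to a further subsequence on which $\|\beta_D\|^2\to b$ and $\|\beta-\beta_D\|^2\to b'$. Then $b>0$, and there is $x_0$ with $b\psi''(x_0)>L-\sigma^{-2}$.

The vector $(w^TX,w_D^TX,T,C)$ converges in law to $(Z_1+Z_2,Z_1,T_\infty,C)$. Here $Z_1\sim N(0,\sigma^2b)$ and $Z_2\sim N(0,\sigma^2b')$ are independent, and $T_\infty$ follows (4) with index $Z_1+Z_2$.

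Fix $t_0\in(0,t)$, put $z_0=x_0-\log\Lambda(t_0)$, and consider the cell

$$B=\{|w^Tx-z_0|\le2\eta,\ |w_D^Tx-z_0|\le\eta,\ |y-t_0|\le\eta,\ \delta=1\}.$$

Its translates are continuity sets of the limit law. For $i\in\{-1,0,1\}$, the probability $P(B_{ih})$ converges to the integral of

$$\exp\Big\{-\frac{(z_1+ih)^2}{2\sigma^2b}-\psi\big(\log\Lambda(y)+z_1+z_2+ih\big)\Big\}$$

against a nonzero finite measure that does not depend on $i$. As $\eta\downarrow0$, the support of this measure shrinks to $(z_1,z_2,y)=(z_0,0,t_0)$. The limit of $\log[P(B)^2/\{P(B_{-h})P(B_h)\}]$ therefore tends to

$$\frac{h^2}{\sigma^2b}+\psi(x_0+h)+\psi(x_0-h)-2\psi(x_0).$$

For small $h$ this exceeds $Lh^2/b$. Fix such an $h$, and then a small $\eta$. Since $\bar\rho\to0$ and $\|w_D\|^2\to b$, the set $D$ is eventually refuted. This is a contradiction. ∎

### 5.5 Proof of Theorem 3

**Part (a).** In the Cox model we may assume $K\ge2$, since otherwise $\tau_D>1$. Replace the error density by the density of Lemma 4. This changes the law of the sample by at most $ne^{-K}$ in total variation. It now suffices to obtain distance $2/n$ when the error density $f_\epsilon$ is $K$-semi-log-convex.

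*A hidden variable.* Put $c=L-L_0$, let $\xi\sim N(0,c^{-1}I_q)$ be independent noise, and define

$$H=\epsilon-\beta_D^TX,\qquad W=X_S+\xi,\qquad U=(H,W).$$

Then $\log\Lambda(T)=H-(\beta-\beta_D)^TX$. The conditional density of $X$ given $U$ is

$$f(x\mid U)\propto f(x)\,f_\epsilon(H+\beta_D^Tx)\,e^{-c\|W-x_S\|^2/2}.$$

Hence $\log f(x\mid U)+L\|x\|^2/2$ is a convex function plus the quadratic form

$$\tfrac12\big\{c\|x\|^2-K(\beta_D^Tx)^2-c\|x_S\|^2\big\}.$$

This form is positive semidefinite, because $K\|\beta_D\|^2=c$ and $D\cap S=\emptyset$. So $f(\cdot\mid U)$ is $L$-semi-log-convex.

*The laws $Q$.* Draw a codebook of $N=n^3$ independent copies $U_i=(H_i,W_i)$ of $U$. Given the codebook, define $Q$ as follows.

1. Draw $\iota$ uniformly from $\{1,\dots,N\}$, and draw $X$ from $f(\cdot\mid U_\iota)$.
2. Let $\hat\iota$ be the first index minimizing $\|W_i-X_S\|$.
3. Set $\log\Lambda(T)=H_{\hat\iota}-(\beta-\beta_D)^TX$, and draw $C$ given $T$ as under $P$.

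The feature density is a finite mixture of $L$-semi-log-convex densities, and $C\perp\!\!\!\perp X\mid T$. Thus $Q\in\mathcal P_L$. Moreover, $T$ is a function of the features in $(\mathcal A_T\setminus D)\cup S$.

*Comparison with $P$.* Draw $n$ rows from $Q$ and average over the codebook. The $n$ indices $\iota$ are distinct except with probability at most $n^2/(2N)$. Given distinct indices, the $n$ pairs $(U_\iota,X)$ are independent copies of the original pair $(U,X)$. Using $\iota$ in place of $\hat\iota$ would then produce exactly a sample from $P$.

Take $c_0=6/c_1$. By Lemma 3 and a union bound, $\hat\iota=\iota$ in all rows except with probability at most $2nNe^{-c_1q}\le2n^{-2}$. The total variation distance is thus at most $1/(2n)+2/n^2\le2/n$.

**Part (b).** Below, $\mathcal A_T$ denotes the active set under $P$. Let $F$ be the event that $\mathcal A_T\subseteq\widehat{\mathcal A}$ and $|\widehat{\mathcal A}\setminus\mathcal A_T|\le\alpha|\widehat{\mathcal A}|$. Since $P\in\mathcal P_L$, validity gives

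$$P(\mathcal A_T\subseteq\widehat{\mathcal A})\le P(F)+\gamma .$$

On $F$, at most $\alpha s/(1-\alpha)$ null features are selected. Averaging over a uniformly random $S$ shows that some $S$ satisfies

$$P(F,\ \widehat{\mathcal A}\cap S\ne\emptyset)\le\frac{\alpha sq}{(1-\alpha)(p-s)}.$$

On $F\cap\{\widehat{\mathcal A}\cap S=\emptyset\}$, at least $s$ features are selected. At most $s-|D|$ of them are active under any of the laws $Q$. The FDP under $Q$ is then at least $|D|/s>\alpha$. This event has probability at most $\gamma$ under each $Q$, and hence at most $\gamma+\tau_D$ under $P$. Adding the bounds proves (b).

**Part (c).** Let $\varphi_S\in[0,1]$ be the proportion of selected features outside $(\mathcal A_T\setminus D)\cup S$, taken to be zero if nothing is selected. Its mean is at most $\alpha$ under each $Q$, and hence at most $\alpha+\tau_D$ under $P$. When $\mathcal A_T\subseteq\widehat{\mathcal A}$,

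$$\varphi_S\ge\frac{|D|}s-\frac{|\widehat{\mathcal A}\cap S|}{|\widehat{\mathcal A}|}.$$

The last fraction has average at most $q/(p-s)$ over a uniformly random $S$. Taking expectations proves (c). ∎

### 5.6 Proof of Corollary 1

For the negative statement, apply Theorem 3(b) with $L_0=\sigma^{-2}$ and with $D$ attaining $\Delta$. In the Cox model, $K\ge(1+\eta)\log n$ eventually, for some $\eta>0$. In the other case, $K\ge\sup\psi''$ eventually. Either way $\tau_D\to0$, and also $sq/(p-s)\to0$.

For the positive statement, take $m=\lfloor n/2\rfloor$. Conditions (C2) and (C3) hold. Define

$$b_j=-\frac1{n_1}\sum_{i\le n_1}X_{ij}\,I\{Y_i>t\}.$$

With $Z=\beta^TX$, we have $E(X_j\mid Z)=\beta_jZ/\|\beta\|^2$. Hence $Eb_j=\theta\beta_j$, where $\theta=-E[Z\,I\{Y>t\}]/\|\beta\|^2$. The function $P(Y>t\mid Z)$ is strictly decreasing, so $\theta>0$. Since $\theta$ is continuous in $\|\beta\|$, it is bounded away from zero.

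The summands are dominated in absolute value by $|X_{ij}|$, so they are sub-Gaussian. A union bound gives a constant $c_2$ such that, with probability tending to one,

$$\max_j|b_j-\theta\beta_j|\le c_2\sqrt{\log p/n_1}.$$

Put $w_j=b_j\,I\{|b_j|>c_2\sqrt{\log p/n_1}\}$. On this event the support of $w$ is eventually $\mathcal A_T$, and

$$\|w/\theta-\beta\|^2=O(s\log p/n)=o(1/\log n)=o(\Delta).$$

This is (C4). Finally, $k\log n=m^{o(1)}$ and $\kappa_m/\kappa_n\to1$. Theorem 1 and Theorem 2(b) or 2(c) complete the proof. ∎

### 5.7 Proof of Theorem 4

**Validity.** Condition on the first stage and suppose $\mathrm{FDP}(R)>\alpha$. Then $R$ contains a set $D$ of $\lfloor\alpha|R|\rfloor+1$ null features. Let $\nabla_Dg$ be the gradient with its coordinates outside $D$ set to zero, so that $\|\nabla_Dg\|^2\ge\Gamma$. Define

$$v(x)=\frac{h\,\nabla_Dg(x)}{\max\{\|\nabla_Dg(x)\|^2,\ b\}} .$$

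Then $\|v\|^2\le h^2/b$. The map $y\mapsto y/\max\{\|y\|^2,b\}$ is $b^{-1}$-Lipschitz. Hence $v$ is Lipschitz, and its Jacobian $A$ satisfies, almost everywhere,

$$\|A\|_{\rm op}\le h\chi/b\le\tfrac12,\qquad\|A\|_F\le h\phi/b .$$

The maps $\Phi_\pm(x)=x\pm v(x)$ are therefore bi-Lipschitz bijections that fix the active coordinates. Their Jacobian determinants satisfy

$$\log\{\det(I+A)\det(I-A)\}=-\sum_{j\ge1}\frac{\operatorname{tr}A^{2j}}j\ge-2\|A\|_F^2\ge-\frac{2h^2\phi^2}{b^2}.$$

A change of variables gives

$$P(\Phi_\pm B)=\int f(x\pm v(x))\det(I\pm A)\,\Pi(x_{\mathcal A_T},B_x)\,dx .$$

By (6) and Cauchy–Schwarz,

$$P(B)^2\le\exp\{h^2(L/b+2\phi^2/b^2)\}\,P(\Phi_-B)\,P(\Phi_+B).$$

Take $B=\{g\in I,\ \Gamma\ge b,\ o\in J\}$. On $B$ we have $v^T\nabla g=h$, so Taylor's theorem gives $g(\Phi_\pm x)\in I^+\pm h$. Thus (5) cannot hold on the event (7) for the statistics $(g,\Gamma,Y)$. That event has probability at least $1-\gamma$.

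**Power.** Take $h=1$ and $J=\{y>t\}$. Fix $\eta>0$ with $e^{1-3\eta}+e^{-1-3\eta}-2e^{2\eta}\ge1$, which is possible because $e+e^{-1}-2>1$. Let $Z$ be the normal limit of $g_0(X)$. Put $I=[z-\eta,z+\eta]$ and $\lambda=\Lambda(t)e^z$. Since $-\log P(Z\in I)=O(z^2)$, we can fix $z$ so large that

$$\lambda+2\log\{\pi P(Z\in I)\}>L/b+2\sup_n\phi^2/b^2 .$$

Eventually $\chi\le b/2$ and $I^+\subseteq[z-2\eta,z+2\eta]$. Conditionally on the first stage,

$$P(g\in I,\ \Gamma\ge b,\ Y>t)\ge\pi P(Z\in I)\exp\{-\lambda e^{2\eta}\}-o_P(1),$$

$$P(g\in I^+\pm1,\ Y>t)\le\exp\{-\lambda e^{\pm1-3\eta}\}+o_P(1).$$

The empirical probabilities of these three sets differ from the true ones by $O_P(m^{-1/2})$, and $\rho(\gamma)\to0$. By the choice of $\eta$ and $z$, inequality (5) holds with probability tending to one. ∎

## References

[1] R. F. Barber and E. J. Candès. Controlling the false discovery rate via knockoffs. *The Annals of Statistics*, 43(5):2055–2085, 2015.

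[2] R. F. Barber and E. J. Candès. A knockoff filter for high-dimensional selective inference. *The Annals of Statistics*, 47(5):2504–2537, 2019.

[3] R. F. Barber, E. J. Candès, and R. J. Samworth. Robust inference with knockoffs. *The Annals of Statistics*, 48(3):1409–1431, 2020.

[4] S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 9:323–375, 2005.

[5] E. Candès, Y. Fan, L. Janson, and J. Lv. Panning for gold: 'model-X' knockoffs for high dimensional controlled variable selection. *Journal of the Royal Statistical Society: Series B*, 80(3):551–577, 2018.

[6] D. Chen, R. Hore, and R. F. Barber. Local permutation tests for conditional independence: an adaptive binning perspective. arXiv:2607.20751, 2026.

[7] R. Eldan and J. R. Lee. Regularization under diffusion and anticoncentration of the information content. *Duke Mathematical Journal*, 167(5):969–993, 2018.

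[8] J. Fan and J. Lv. Sure independence screening for ultrahigh dimensional feature space. *Journal of the Royal Statistical Society: Series B*, 70(5):849–911, 2008.

[9] C. R. Genovese and L. Wasserman. Exceedance control of the false discovery proportion. *Journal of the American Statistical Association*, 101(476):1408–1417, 2006.

[10] J. J. Goeman and A. Solari. Multiple testing for exploratory research. *Statistical Science*, 26(4):584–597, 2011.

[11] R. Hore, J. A. Soloff, R. F. Barber, and R. J. Samworth. Testing conditional independence under isotonicity. arXiv:2501.06133, 2025.

[12] D. Huang and L. Janson. Relaxing the assumptions of knockoffs by conditioning. *The Annals of Statistics*, 48(5):3021–3042, 2020.

[13] C. Ke and X. Yin. Expected conditional characteristic function-based measures for testing independence. *Journal of the American Statistical Association*, 115(530):985–996, 2020.

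[14] S. Klepper and E. E. Leamer. Consistent sets of estimates for regressions with errors in all variables. *Econometrica*, 52(1):163–183, 1984.

[15] K.-C. Li. Sliced inverse regression for dimension reduction. *Journal of the American Statistical Association*, 86(414):316–327, 1991.

[16] M. Lin and C. B. Fogarty. Simultaneous inference for false discovery proportions under sensitivity models for observational studies. arXiv:2512.06601, 2025.

[17] W. Liu, Y. Ke, J. Liu, and R. Li. Model-free feature screening and FDR control with knockoff features. *Journal of the American Statistical Association*, 117(537):428–443, 2022.

[18] N. Meinshausen. Group bound: confidence intervals for groups of variables in sparse high dimensional regression without assumptions on the design. *Journal of the Royal Statistical Society: Series B*, 77(5):923–945, 2015.

[19] M. Neykov, S. Balakrishnan, and L. Wasserman. Minimax optimal conditional independence testing. *The Annals of Statistics*, 49(4):2151–2177, 2021.

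[20] A. Reyero-Lobo, B. Thirion, and P. Neuvial. Semi-knockoffs: a model-agnostic conditional independence testing method with finite-sample guarantees. arXiv:2601.23124, 2026.

[21] R. D. Shah and J. Peters. The hardness of conditional independence testing and the generalised covariance measure. *The Annals of Statistics*, 48(3):1514–1538, 2020.

[22] C. E. Shannon. A mathematical theory of communication. *Bell System Technical Journal*, 27:379–423, 623–656, 1948.

[23] A. F. Urmi, C. Ke, and D. Bandyopadhyay. α-KIDS: A novel feature evaluation in the ultrahigh-dimensional right-censored setting, with application to head and neck cancer. Preprint, 2024.

[24] J. Zheng, A. D'Amour, and A. Franks. Copula-based sensitivity analysis for multi-treatment causal inference with unobserved confounding. arXiv:2102.09412, 2021.
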